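# Count the Swaps: Predicting the Balancing Selector Is PSPACE-Complete in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

When a KV cache keeps $s$ of $N$ keys and renormalizes their weights, finding the best kept set is NP-hard. Shi and Gu approach it with a greedy swap rule, the balancing selector, which stops after a median of one to two swaps on real attention heads. We show that this speed has no worst-case counterpart, even in fixed dimension. Take uniform masses, $s=N/2$, and two-dimensional values of polynomial bit length. The selector can then make $2^{\Omega(N)}$ swaps, and deciding whether it closes half of the gap to dense attention is PSPACE-complete. This holds even when a set with zero error lies two swaps from the start. With three-dimensional values, the exponential length and the hardness hold for every order of improving swaps. Both results extend to exchanges of any fixed number of keys. For single swaps and uniform masses, dimension two is the least possible.

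## 1 Introduction

A transformer that evicts KV-cache entries answers each query with the softmax renormalized over the surviving keys. The weights are forced, so the kept set determines the error. Shi and Gu [1] ask how much a well-chosen set can gain over the set of largest weights. They prove that the optimum is NP-hard to compute. They then introduce the *balancing selector*, which starts from the largest weights and makes the best single swap until no swap helps. In median, it matches the best set in their candidate pool after one to two swaps. At budgets too large to enumerate, they report the share of the gap that it closes.

One might hope to turn this speed into a theorem. The head dimension $d$ stays fixed as the context grows, and the error depends on the kept set through only $d+1$ sums. On the class where [1] proves NP-hardness, namely $d=1$ with uniform masses, swapping does stop after $O(N^4)$ steps [4].

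We show that one more dimension rules out such a theorem. For $d=2$ we build instances on which the selector evaluates a quantified formula, using exponentially many swaps. It removes almost all of the error if the formula is true and almost none if it is false. Comparing the optimal error with a threshold is a problem in NP. So unless NP = PSPACE, predicting the heuristic is strictly harder than solving the problem it approximates.

The two natural repairs also fail. For $d=3$, every order of improving swaps performs the same evaluation, so no pivot rule helps, whether deterministic or randomized. Exchanging $q$ keys at once only divides the exponent of our bound by $q$.

The main contribution is the fixed dimension. Comparable results for graph bisection and Euclidean two-clustering use general graphs or let the dimension grow with the input [5, 6] (App. B). Here all parts of the computation must communicate through one shared number, or two for arbitrary orders.

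## 2 Operator and Swap Lower Bounds

**Definition 2.1 (Terminology).** We follow the notation of [1]. An *instance* has positive masses $p_1,\dots,p_N$ summing to one and values $v_1,\dots,v_N\in\mathbb R^d$. Put
$$\mu=\sum_jp_jv_j,\qquad p(A)=\sum_{j\in A}p_j,\qquad \mathrm{es}(A)=\Big\|\mu-\frac1{p(A)}\sum_{j\in A}p_jv_j\Big\|.$$
Let $\mathrm{ES}(s)$ be the minimum of $\mathrm{es}(A)$ over $|A|=s$. The *top-mass set* $A_s^\star$ holds the $s$ largest masses, with ties broken by index.

**Definition 2.2 (Swap sequences).** A *$q$-swap* exchanges at most $q$ kept keys for equally many dropped keys. A *$q$-sequence* starts at $A_s^\star$, makes $q$-swaps that strictly lower $\mathrm{es}$, and stops when none is left. It is *greedy* if every swap lowers $\mathrm{es}$ as much as possible, with ties broken arbitrarily. If $\mathrm{es}(A_s^\star)>0$, a sequence ending at $A$ has *closure* $1-\mathrm{es}(A)/\mathrm{es}(A_s^\star)$.

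The balancing selector produces a greedy $1$-sequence. By a *formula* we mean a statement
$$\Psi:\qquad \exists x_n\,\forall x_{n-1}\cdots\exists x_1\in\{0,1\}:\quad w_0+\sum_{k=1}^nw_kx_k=0,$$
where $n$ is odd and the integers $w_k$ are written in binary. Deciding formulas is PSPACE-complete ([7], App. A.5).

**Theorem 2.3.** Let $\Psi$ have $n$ variables, let $q\ge1$, let $0<\varepsilon<1/2$ be rational, and suppose $\min(s,N-s)\ge q(14n+10)$. There are rational instances $I_2$ with $d=2$ and $I_3$ with $d=3$, each with $N$ keys of uniform mass, such that the following hold for every greedy $q$-sequence on $I_2$ and every $q$-sequence on $I_3$.

1. $\mathrm{ES}(s)=0<\mathrm{es}(A_s^\star)$, and an optimal set is two $q$-swaps from $A_s^\star$.
2. The sequence makes at least $2^{(n-1)/2}$ swaps. After that many, its error is still at least $(1-\varepsilon)\,\mathrm{es}(A_s^\star)$.
3. Its closure is at least $1-\varepsilon$ if $\Psi$ is true and at most $\varepsilon$ if $\Psi$ is false.

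The instances are computable in time polynomial in $N$ and the bit lengths of $\Psi$ and $\varepsilon$. They can also be built with a unique top-mass set and all masses within a factor $1+\varepsilon$ of each other.

Appending zero coordinates extends both constructions to all larger $d$.

**Corollary 2.4 (Number of swaps).** If $\min(s,N-s)\ge24q$, there are uniform-mass instances on which every greedy $q$-sequence ($d=2$), or every $q$-sequence ($d=3$), has length at least
$$2^{\min(s,N-s)/(28q)-2}.$$
For fixed $q$ and $s=N/2$, the worst-case length is therefore $2^{\Theta(N)}$.

**Corollary 2.5 (Computational hardness).** Fix $q$, and consider rational instances with uniform masses and $s=N/2$.

1. For $d=2$, deciding whether the greedy $q$-sequence, with ties broken by index, has closure at least $1/2$ is PSPACE-complete. Estimating that closure within any constant additive error below $1/2$ is PSPACE-hard.
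2. For $d=3$, it is PSPACE-hard to output a set at which some $q$-sequence ends.

For single swaps and uniform masses, the greedy lower bound cannot be moved to $d=1$. This follows from an argument of Rohwedder, Safari and Vredeveld [4], which we repeat in App. A.5.

**Proposition 2.6 (after [4]).** With $d=1$ and uniform masses, every $1$-sequence has length $O(N^4)$.

## 3 Construction

**Registers.** We first pass to a problem in which linear costs can be chosen freely.

**Definition 3.1.** A *system* in $\mathbb R^{d-1}$ is a nonempty list of *registers*, each with finitely many *options*. An option has a rational *position* in $\mathbb R^{d-1}$ and a rational *cost*. A *state* selects one option per register, and one state is the *start*. The *energy* of a state is
$$E=\|X\|^2+C,$$
where $X$ is the sum of the selected positions and $C$ is the sum of the selected costs.

A *move* changes one register. A *run* is a finite sequence of moves from the start, none of which raises $E$, ending where no move lowers $E$. It is *greedy* if each move gives the least energy available.

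A system also specifies a signed coordinate vector $e$ and a rational $\theta$ that never equals $\langle X,e\rangle$. A state *accepts* if $\langle X,e\rangle<\theta$.

**Lemma 3.2 (Embedding).** Take a system in $\mathbb R^{d-1}$ with $\omega$ options in total, a rational $0<\varepsilon<1/2$, and $\min(s,N-s)\ge q(\omega+3)$. In polynomial time one can build an instance in $\mathbb R^d$ that satisfies item 1 of Theorem 2.3, with either choice of masses. Every $q$-sequence on it copies an initial part of a run, move for move, with error at least $(1-\varepsilon)\,\mathrm{es}(A_s^\star)$ throughout. It then does one of two things.

- It stops. The copied run is then complete, and its last state does not accept.
- It leaves the run at an accepting state and ends with closure at least $1-\varepsilon$.

A greedy sequence copies a greedy run and leaves at the first accepting state, if there is one.

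**Levels.** Each variable of $\Psi$ gets a *level* of two registers, on a much larger scale than the level below. The two positions of a level normally cancel, so the level stores its bit without disturbing smaller ones. When they fail to cancel, the imbalance pushes the next level to an extreme state. We use such pushes to restart that level.

**The plane.** With one shared coordinate, a push acts on both registers of a level in the same direction, while a restart must send them in opposite directions. We use two pushes and interrupt the second after one move. The greedy rule determines which move that is.

**Proposition 3.3.** From $\Psi$ one can build, in polynomial time, a system in $\mathbb R$ with $14n+7$ options. Every greedy run makes at least $2^{(n-1)/2}$ moves before it stops or first accepts. It visits an accepting state if and only if $\Psi$ is true.

**Three dimensions.** With two shared coordinates, we rotate each level by a right angle relative to the next. A level can then check that the restart has succeeded before it proceeds, and the order of moves no longer matters.

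**Proposition 3.4.** From $\Psi$ one can build, in polynomial time, a system in $\mathbb R^2$ with $14n+6$ options. Every run makes at least $2^{(n-1)/2}$ moves before it stops or first accepts. It ends at an accepting state if $\Psi$ is true and never visits one if $\Psi$ is false.

**Limitations.** These are worst-case results for long numbers in exact arithmetic. They do not contradict the measurements of [1] (App. C).

## A Proofs

We prove Lemma 3.2, then the two propositions of §3, and finally the statements of §2.

### A.1 Embedding

*Proof of Lemma 3.2.* Multiply the positions and $\theta$ by a suitable positive integer, and the costs by its square, so that all become integral. Let $Q\ge1$ be an integer bounding $|\theta|$ plus the sum, over all options, of the norm of the position and the absolute cost. Then $E$ is an integer and $|E|\le Q^2$. Put $M=\lceil100Q^2/\varepsilon\rceil$, and let $f$ be the last coordinate vector of $\mathbb R^d$.

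**Costs.** Give an option with position $x$ and cost $c$ the vector $x+\frac{c}{2M}f$. A state then has vector $L=X+\frac C{2M}f$. Write $L_0$ for its value at the start. Add two registers, both initially off.

- The *turn* has vector $Mf$ when off and $(M-\theta)e$ when on.
- The *drain* has vector $0$ when off and $-(M-\theta)e-L_0$ when on.

The sum $R$ of all selected vectors satisfies the following.

| turn | drain | size of $R$ |
|---|---|---|
| off | off | $\Vert R\Vert^2=M^2+E+(C/2M)^2$ |
| on | off | $\Vert R\Vert^2=M^2+2M(\langle X,e\rangle-\theta)+\Vert L-\theta e\Vert^2$ |
| off | on | $\Vert R\Vert\ge\sqrt2M-2Q$ |
| on | on | $\Vert R\Vert=\Vert L-L_0\Vert\le2Q$ |

Here $(C/2M)^2<1/100$ and $\|L-\theta e\|\le Q$. The norms of all option vectors sum to at most $4M$.

**Keys.** There are now $\omega+4$ options in $G$ registers, with $3\le G\le\omega+2$. Represent each option by a bundle of $q$ keys. The first key of the bundle carries the option's vector and the others carry zero.

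Reserve $q+1$ further keys as *anchors*. The remaining keys are padding and carry zero. Mark $s-qG$ padding keys as kept and the rest as dropped. The bound on $\min(s,N-s)$ makes both counts nonnegative.

Call a set *valid* if it consists of the kept padding and one whole bundle from each register. Among anchor-free sets of size $s$, validity is a list of $O(N)$ linear equations $\ell_i(\chi)=c_i$ in the indicator vector $\chi$, with coefficients $0,\pm1$ and $c_i\in\{0,1\}$. Define integers $\tau_j$ for the non-anchor keys by
$$\sum_j\tau_j\chi_j=\sum_i(N^2+1)^i\Big(s\,\ell_i(\chi)-c_i\sum_j\chi_j\Big).$$
On sets of size $s$, each large bracket has absolute value at most $N^2$. The sum therefore vanishes exactly on the valid sets. Let $u_j$ be the vector carried by key $j$, plus $14M\tau_jf$.

Let $U$ be the sum of these $u_j$, let $W$ be an integer bounding the sum of their norms, and put $Z=2W+10M$. Give $q$ anchors the vector $u_j=Zf$ and the last one $-qZf-U$. Now all $N$ vectors sum to zero.

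Write $R(A)=\sum_{j\in A}u_j$. On valid sets this is the vector in the table. An invalid size-$s$ set with no anchor has $\|R(A)\|\ge14M-4M=10M$. A set with between $1$ and $q$ anchors has $\|R(A)\|\ge Z-2W=10M$. These cases cover every invalid set within one $q$-swap of a valid set.

**Masses.** List the $s$ keys of the start first. Give them mass proportional to $1+\eta$ and the other keys mass proportional to $1$, where $\eta$ is $0$ or $1/(100M^2)$. Put $v_j=u_j/(Np_j)$. Then $A_s^\star$ is the start, $\mu=0$, and
$$\mathrm{es}(A)=\frac{\|R(A)\|}{Np(A)}.$$
So $s\cdot\mathrm{es}(A)$ is within a factor $1+\eta$ of $\|R(A)\|$. When $\|R(A)\|\le2M$, their squares differ by less than $1/10$.

The start has $0<\|R\|\le2M$, so a $q$-sequence visits only valid sets. Changing two registers exchanges $2q$ keys, so each swap changes exactly one register. Switching on the turn and the drain at the start gives $R=0$, which proves item 1.

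**Sequences.** While both new registers are off, $(s\cdot\mathrm{es})^2$ is within $1/4$ of $M^2+E$. Since $E$ is an integer, an improving swap in the original registers does not raise $E$. Likewise, a move that lowers $E$ is an improving swap, and the best swap in those registers minimizes $E$. Any such list of moves extends to a run, which is greedy if the moves were. The error stays above $(1-\varepsilon)\,\mathrm{es}(A_s^\star)$ because $|E|\le Q^2$.

Switching on the drain alone never improves. Switching on the turn gives $\|R\|^2\ge M^2+2M$ at a non-accepting state and $\|R\|^2<M^2-M$ at an accepting one. It therefore improves exactly at accepting states, and there it is the best swap.

After the turn is switched on, the error is too small for it to be switched off again. The sequence cannot stop while the drain is off, since switching it on takes $\|R\|$ from at least $M-Q$ to at most $2Q$. The sequence thus ends with $\|R\|\le2Q$ and closure at least $1-\varepsilon$. ∎

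### A.2 Levels

Define $F_0(r)=1$ if $r=0$ and $F_0(r)=0$ otherwise. For $k\ge1$, let
$$F_k(r)=1\iff F_{k-1}(r)=F_{k-1}(r+w_k)=0.$$
Since $n$ is odd, $\Psi$ is true exactly when $F_n(w_0)=0$.

Evaluate $F_k$ recursively, skipping the second call when the first returns $1$. A call returning $1$ makes two calls returning $0$, and a call returning $0$ makes a call returning $1$. The evaluation of $F_n$ therefore reaches $F_0$ at least $2^{(n-1)/2}$ times. This is the usual bound for alpha-beta search [8].

Both systems have levels $0,\dots,n$, each with registers $y$ and $z$. Level $k-1$ is the *child* of level $k$. Put
$$\lambda_k=B^{2k},\qquad \gamma=\frac1{B\,\big(1+\sum_{k=0}^n|w_k|\big)},$$
where $B$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $B$, $k$ or $\Psi$. Level $k$ will have positions $O(\lambda_k)$ and costs $O(\lambda_k^2)$.

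Each level $k\ge1$ has two *waiting* states, encoding $x_k=0$ and $x_k=1$. In them its positions sum to $\gamma w_kx_k\nu$, for a fixed vector $\nu$. The $y$ options of level $0$ are shifted by $\gamma w_0\nu$. These multiples of $\nu$ total $O(1/B)$.

Level $k$ is *called with argument $r$* when it is in its start state, all higher levels wait, and $r=w_0+\sum_{l>k}w_lx_l$. **The lower levels may be in any state.** Initially every level is at its start, so level $n$ is called with argument $w_0$.

### A.3 Greedy swaps

*Proof of Proposition 3.3.* Here $\nu=1$. For $k\ge1$, both registers have options $0,\dots,6$, and the start is $(0,0)$. The positions are $y_i=\lambda_kY_i+o_i$ and $z_j=-\lambda_kZ_j$, with the following data.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $Y_i$ | 0 | 1 | 2 | 5 | 6 | 7 | 12 |
| $Z_i$ | 0 | 1 | 2 | 5 | 6 | 7 | 10 |
| $o_i$ | $-B\lambda_{k-1}$ | $B\lambda_{k-1}$ | 0 | $-B\lambda_{k-1}$ | $B\lambda_{k-1}$ | $\gamma w_k$ | 0 |
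| $\alpha_i$ | $-13$ | $1/2$ | $-5/2$ | $-13$ | $1/2$ | $-5/2$ | |
| $\beta_i$ | $23/2$ | $13$ | $7/2$ | $23/2$ | $13$ | $7/2$ | |

The *reading* of state $(i,j)$ is $Y_i-Z_j$. The waiting states are $(2,2)$ and $(5,5)$.

Option $0$ of each register has cost zero. From option $i$ to $i+1$, let $\Delta$ be the change in position. The cost changes by $-\Delta(\Delta+2o_i+2t\lambda_{k-1})$, where $t=\alpha_i$ for $y$ and $t=\beta_i$ for $z$. That move therefore changes $E$ by exactly
$$2\Delta\,(X-o_i-t\lambda_{k-1}),\tag{1}$$
with $X$ taken before the move.

At level $0$, register $y$ has positions $0,1,3,12$ before the shift, with costs $0,-1-\gamma,-9,-100$. Register $z$ has positions $0,-3,-6$, with costs $0,-9,-24$. The start is $y=z=0$, and the reading is the unshifted sum $y+z$.

Every level has the following property.

**(R)** Readings are integers in $[-10,12]$. If the reading is below $12$, some move raises it. Exactly one state has reading $12$. From that state, the unique move that lowers the reading most leads to the start.

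**Moves of one level.** Let $k\ge1$, suppose all levels above $k$ wait, and let $\rho$ be the child's reading. In state $(i,j)$,
$$X=\lambda_k(Y_i-Z_j)+o_i+\lambda_{k-1}\big(\rho+O(1/B)\big).$$
By (1), a move of level $k$ changes $E$ by $\lambda_k^2(\Delta H+O(1/B))$, where $H(0,0)=0$ and
$$\begin{aligned}H(i+1,j)-H(i,j)&=2(Y_{i+1}-Y_i)(Y_i-Z_j),\\ H(i,j+1)-H(i,j)&=2(Z_{j+1}-Z_j)(Z_j-Y_i).\end{aligned}$$
For $i\le5$, each of the integer functions $H(\cdot,i)$ and $H(i,\cdot)$ is therefore minimized exactly at $i$ and $i+1$. Formula (1) breaks these ties, because $\rho$ is at distance at least $1/2$ from every $\alpha_i$ and $\beta_i$. Calling a decrease in $E$ a *gain*, we obtain two rules.

**(S)** Consider $(i,i)$ with $i\le5$. If $\rho<\alpha_i$, the move to $(i+1,i)$ gains $\Omega(\lambda_k\lambda_{k-1})$. If $\rho>\beta_i$, the move to $(i,i+1)$ does. All other moves of level $k$ raise $E$.

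**(T)** Consider $(i+1,i)$ or $(i,i+1)$ with $i\le4$ and $\alpha_{i+1}<\rho<\beta_{i+1}$. The unique best move of level $k$ goes to $(i+1,i+1)$ and gains $\Omega(\lambda_k^2)$.

The improving moves in these rules beat all moves of lower levels. Indeed, a displacement $\Delta$ in level $l$ changes $E$ by
$$2X\Delta+O(\lambda_l^2).\tag{2}$$
In (S) we have $X=O(B\lambda_{k-1})$, so lower moves gain $O(\lambda_k\lambda_{k-1}/B)$. In (T) we have $X=O(\lambda_k)$, so they gain $O(\lambda_k^2/B^2)$.

**Calls.** A called level *returns* when its reading first leaves $[-2,3]$. It returns $0$ if it leaves downward and $1$ if it leaves upward.

*Claim. If level $k$ is called with argument $r$, a greedy run makes it return $F_k(r)$ before any higher level moves. It makes the calls of the recursion in App. A.2.*

Until level $k$ returns, the child of each higher level has its reading in $(-5/2,7/2)$. By (S), no higher level moves. We prove the rest by induction on $k$.

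For $k=0$, up to an additive constant, $E$ is the entry below plus $2\gamma r(y+z)-\gamma\mathbf 1[y=1]$. The added term is $O(1/B)$.

| | $y=0$ | $y=1$ | $y=3$ | $y=12$ |
|---|---|---|---|---|
| $z=0$ | 0 | 0 | 0 | 44 |
| $z=-3$ | 0 | $-6$ | $-18$ | $-28$ |
| $z=-6$ | 12 | 0 | $-24$ | $-88$ |

From the start, the moves to $(1,0)$, $(3,0)$ and $(0,-3)$ change $E$ by $(2r-1)\gamma$, $6r\gamma$ and $-6r\gamma$. There are three cases.

- If $r\ge1$, the run goes to $(0,-3)$ and returns $0$.
- If $r\le-1$, it goes to $(3,0)$ and then $(3,-6)$, and returns $0$.
- If $r=0$, it goes to $(1,0)$, $(1,-3)$ and $(12,-3)$, and returns $1$.

Now let $k\ge1$. At $(0,0)$ we have $X=\lambda_{k-1}(-B+O(1))$. By (2), a move that raises $\rho$ by $h$ gains $\lambda_{k-1}^2(2Bh+O(1))$, while moves below the child gain $O(\lambda_{k-1}^2)$. By (R) and (S), the run raises $\rho$ to $12$. Rules (S) and (T) then take level $k$ through $(0,1)$ to $(1,1)$.

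At $(1,1)$ we have $X=\lambda_{k-1}(B+O(1))$, and level $k$ cannot move while $\rho=12$. The greedy move lowers $\rho$ as much as possible, so by (R) it puts the child at its start. Now $\rho=0$, and the next two moves take level $k$ through $(2,1)$ to $(2,2)$. This calls the child with argument $r$.

If the child returns $1$, level $k$ moves at once to $(2,3)$, which has reading $-3$, and so returns $0$. If the child returns $0$, level $k$ moves through $(3,2)$, which has reading $3$, to $(3,3)$.

In the latter case the same restart follows, through $(3,4)$, $(4,4)$ and $(5,4)$ to $(5,5)$. This calls the child with argument $r+w_k$. If the child returns $1$, level $k$ moves to $(5,6)$, with reading $-3$, and returns $0$. Otherwise it moves to $(6,5)$, with reading $5$, and returns $1$. This proves the claim.

**Acceptance.** Let a state accept if $X<-\frac52\lambda_n$. Since $X/\lambda_n$ is within $O(1/B)$ of the reading of level $n$, this means that the reading is at most $-3$.

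No state accepts before level $n$ returns. The return takes at least $2^{(n-1)/2}$ moves, since each call of level $0$ makes a move. If $\Psi$ is true, level $n$ returns $0$, and that state accepts.

If $\Psi$ is false, level $n$ reaches $(6,5)$. Every state has $E=\lambda_n^2(H(i,j)+O(1/B))$, where $(i,j)$ is the state of level $n$. An accepting state has $i\le5$, so
$$H(i,j)\ge H(i,i)\ge H(5,5)=H(6,5).$$
But $H(6,6)=H(6,5)-30$. The next greedy move therefore takes $E$ below the energy of every accepting state, and the run never accepts. ∎

### A.4 Arbitrary swaps

*Proof of Proposition 3.4.* Write the vectors of level $k$ in the standard frame rotated counterclockwise by $k$ right angles. A vector $(a',b')$ in frame $k$ and a vector $(a,b)$ in frame $k-1$ then have inner product $a'b-b'a$. Let $\nu=(1,-1)$ in frame $0$, and put $\delta=1/B$.

For $k\ge1$, the positions are $\lambda_k$ times the following vectors, and we add $\gamma w_k\nu$ to the position of $z_4$.

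| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $y_i$ | $(2,-1)$ | $(3,0)$ | $(5,0)$ | $(7,0)$ | $(9,0)$ | $(16,0)$ |
| $y_i^*$ | | | $(5,1)$ | | $(9,1)$ | |
| $z_i$ | $(0,-1)$ | $(-2,\delta)$ | $(-5,0)$ | $(-6,\delta)$ | $(-9,0)$ | $(-10,\delta)$ |

Before its shift, level $0$ has positions
$$y_0=z_0=(0,-1),\quad y_1=(9,0),\quad y_2=(1,1),\quad z_1=(-3,0),\quad z_2=(4,2).$$
Each level starts at $y_0z_0$. The *reading* $(a,b)$ of a level is the sum of its two listed vectors, with $\delta$ replaced by zero. Every level has the following property.

**(R′)** Readings are integral, with $|a|\le16$ and $-2\le b\le3$. Only the start has $b=-2$. From every other state, some move lowers $b$.

**Costs.** For $k\ge1$, call the following thirteen states *regular*. The last column is $g_t=h_t+a_tb-b_ta$, where $(a,b)$ is the child's reading. Its constant term defines $h_t$.

| $t$ | options | reading $(a_t,b_t)$ | $g_t$ |
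|---|---|---|---|
| 0 | $y_0z_0$ | $(2,-2)$ | $200+2b+2a$ |
| 1 | $y_1z_0$ | $(3,-1)$ | $100+3b+a$ |
| 2 | $y_1z_1$ | $(1,0)$ | $14+b$ |
| 3 | $y_2z_1$ | $(3,0)$ | $17+3b$ |
| 4 | $y_2z_2$ | $(0,0)$ | $10$ |
| $4^*$ | $y_2^*z_2$ | $(0,1)$ | $15-a$ |
| 5 | $y_2z_3$ | $(-1,0)$ | $21/2-b$ |
| 6 | $y_3z_3$ | $(1,0)$ | $4+b$ |
| 7 | $y_4z_3$ | $(3,0)$ | $7+3b$ |
| 8 | $y_4z_4$ | $(0,0)$ | $0$ |
| $8^*$ | $y_4^*z_4$ | $(0,1)$ | $5-a$ |
| 9 | $y_4z_5$ | $(-1,0)$ | $1/2-b$ |
| 10 | $y_5z_5$ | $(6,0)$ | $-100+6b$ |

The waiting states are $4$ and $8$. Let $P$ be the energy of the level on its own: the squared norm of the sum of its two positions, plus its two costs. The regular states form a spanning tree of the complete bipartite graph on the fourteen options. So there are unique costs, with $y_0$ costing zero, for which $P=2\lambda_k\lambda_{k-1}h_t$ at every regular state $t$.

**Irregular states.** For any options $y,y',z,z'$, identified with their positions,
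$$P(y',z')-P(y',z)-P(y,z')+P(y,z)=2\langle y'-y,\,z'-z\rangle.\tag{3}$$
These identities determine $P$ from its regular values. Hence $P=\lambda_k^2(H+O(B^{-2}))$, where $H$ vanishes on regular states and satisfies (3) for the listed vectors. We show that $H\ge2\delta$ on all other states.

The states $0,\dots,10$ form a monotone staircase in the grid of pairs $y_iz_j$. Every step $y_{i+1}-y_i$ has inner product at most $-1+\delta$ with every step $z_{j+1}-z_j$. By (3), the difference $H(y_{i+1},z_j)-H(y_i,z_j)$ falls by at least $1$ whenever $j$ increases. It vanishes where the staircase passes from $y_i$ to $y_{i+1}$. For fixed $j$, each step away from the staircase therefore raises $H$ by at least $1$. This is the standard argument for Monge arrays [9].

For $i\in\{2,4\}$, identity (3) gives
$$H(y_i^*,z_j)=H(y_i,z_j)+2\langle(0,1),z_j\rangle.$$
This is at least $2\delta$ for odd $j$, and at least $1$ for $j\in\{2,4\}\setminus\{i\}$. For $j=0$ it is at least $6$, because $H(y_4,z_0)\ge H(y_2,z_0)=8$.

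**Moves of one level.** Suppose all levels above $k\ge1$ wait, and let $C_{>k}$ be their total cost. If level $k$ is in regular state $t$, expanding $\|X\|^2$ gives
$$E=C_{>k}+2\lambda_k\lambda_{k-1}\big(g_t+O(1/B)\big).\tag{4}$$
If level $k$ is irregular, then $E\ge C_{>k}+\lambda_k\lambda_{k-1}(2B-O(1))$. Both estimates hold for all states of the lower levels.

The values $g_t$ are multiples of $1/2$. So, while the higher levels wait, a regular level stays regular and $g$ never rises. Also, the run cannot stop if some move lowers $g$. Two regular states are one move apart exactly when they lie together in one of the sets
$$\{0,1\},\ \{1,2\},\ \{2,3\},\ \{3,4,5\},\ \{4,4^*\},\ \{5,6,7\},\ \{7,8,9\},\ \{8,8^*\},\ \{9,10\}.$$

A reading is *quiet* if $a\le4$ and $b\le0$. It *returns $0$* if $a\le4$ and $b=1$, and it *returns $1$* if it equals $(6,0)$. The table gives the following rule.

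**(W)** A level waiting at $t\in\{4,8\}$ cannot move while its child is quiet. If the child returns $0$, its only possible move is to $t+1$. If the child returns $1$, its only possible move is to $t^*$. These moves lower $g$.

**Calls.** At level $0$, define $P$ from the unshifted positions. The five states below form a spanning tree on the six options, so we can choose costs that give the stated values of $P$. When level $0$ is called with argument $r$, its energy is $P+2\gamma r(a-b)$ up to a constant. The last row lists the energy relative to the start.

| | $y_0z_0$ | $y_0z_1$ | $y_0z_2$ | $y_1z_1$ | $y_2z_1$ |
|---|---|---|---|---|---|
| reading | $(0,-2)$ | $(-3,-1)$ | $(4,1)$ | $(6,0)$ | $(-2,1)$ |
| $P/\gamma$ | 0 | $-4$ | $1$ | $-12$ | $-3$ |
| energy$/\gamma$ | 0 | $-8r-4$ | $2r+1$ | $8r-12$ | $-10r-3$ |

*Claim. If level $k$ is called with argument $r$, then in every run it stays quiet until it returns $F_k(r)$, and no higher level moves before that. It makes the calls of the recursion in App. A.2. After returning, it does not move while the higher levels still wait.*

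By (W), no higher level moves while level $k$ is quiet. We again use induction.

Let $k=0$. By (3), each of the four states outside the last table has
$$P=2\langle y_i-y_0,\,z_j-z_1\rangle+O(\gamma),\qquad i\in\{1,2\},\ j\in\{0,2\}.$$
The inner products are $26$, $65$, $1$ and $11$, so these states are never entered. The last row of the table leaves exactly one path.

- If $r\le-1$, the level moves to $y_0z_2$ and returns $0$.
- If $r=0$, it moves through $y_0z_1$ to $y_1z_1$ and returns $1$.
- If $r\ge1$, it moves through $y_0z_1$ to $y_2z_1$ and returns $0$.

In each case every further move of level $0$ raises $E$.

Let $k\ge1$. Moves below the child do not change $g$, and a run is finite. It is therefore enough to check, in each state before the return, that the run cannot stop and that level $k$ has only the intended exit.

- **States 0 and 1.** By (R′), $g_0>g_1>g_2$ always. The level advances to $2$.
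- **States 2 and 6.** The preceding state has larger $g$; for state $6$ this is $g_5-g_6=13/2-2b>0$. Advancing changes $g$ by $3+2b$, which is negative if the child is at its start and positive otherwise. In the latter case, some move of the child lowers $g$. So the level advances, and it does so with the child at its start.
- **States 3 and 7.** Every move of the child raises $b$ and hence $g$, so the child stays at its start. With $b=-2$, the values $g_2,\dots,g_9$ are $12,\ 11,\ 10,\ 25/2,\ 2,\ 1,\ 0,\ 5/2$. The only exits are $3\to4$ and $7\to8$, and both lower $g$.
- **States 4 and 8.** The child has been called with argument $r$ or $r+w_k$, respectively. By induction it returns the correct value and holds it. By (W), level $k$ moves to $t^*$ if that value is $1$ and to $t+1$ if it is $0$.
- **States 5 and 9.** These are entered with $b=1$, and lowering $b$ would raise $g$. So $1\le b\le3$. In this range $g_6<g_5<\min(g_3,g_4,g_7)$ and $g_{10}<g_9<\min(g_7,g_8)$. The only exits are $5\to6$ and $9\to10$.
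- **States $4^*$ and $8^*$.** Level $k$ returns $0$. These states are entered with $a=6$, and lowering $a$ would raise $g$. Thus $g_{t^*}<g_t$ persists and the level stays.
- **State 10.** Level $k$ returns $1$. It stays because $g_{10}<g_9$ always.

This proves the claim.

**Acceptance.** Let a state accept if the second coordinate of $X$ in frame $n$ exceeds $\lambda_n/2$. That coordinate is $\lambda_n(b+O(1/B))$, where $(a,b)$ is the reading of level $n$. By the claim, a run accepts exactly when level $n$ has returned $0$, and it then accepts until it ends. The return takes at least $2^{(n-1)/2}$ moves. ∎

### A.5 Hardness

*Proof of Theorem 2.3.* Apply Lemma 3.2 to the systems of Propositions 3.3 and 3.4, both of which have $\omega+3\le14n+10$. Items 1 and 2 follow directly. If $\Psi$ is false, the copied run never accepts. The sequence then stops without leaving it and has closure at most $\varepsilon$.

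Suppose $\Psi$ is true. On $I_2$, every complete greedy run visits an accepting state. On $I_3$, every complete run ends at one. In both cases the sequence must leave the run, so its closure is at least $1-\varepsilon$. ∎

*Proof of Corollary 2.4.* Take the largest odd $n$ with $q(14n+10)\le\min(s,N-s)$. Then $(n-1)/2\ge\min(s,N-s)/(28q)-2$. For the upper bound, a sequence never repeats a set. ∎

*Proof of Corollary 2.5.* We recall why deciding formulas is PSPACE-hard. Take a quantified 3-CNF and assign one decimal digit to each clause. The number whose digits count the true literals in each clause is an affine function of the variables. Add two innermost existential variables per clause, each contributing $1$ to that clause's digit, and require every digit to equal $3$. No carries occur, so the truth value is preserved. Variables of weight zero give strict alternation and odd $n$.

Now apply Theorem 2.3 with $s=N/2=q(14n+10)$ and a sufficiently small constant $\varepsilon$. The closure, an estimate of it, or a final set each decides $\Psi$. For membership in PSPACE, simulate the greedy sequence in exact arithmetic, storing only the current set. ∎

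*Proof of Proposition 2.6.* Let $R=\sum_{j\in A}(v_j-\mu)$. A swap changes $R$ by a difference $\Delta$ of two values. It improves exactly when $\Delta$ has the opposite sign to $R$ and $0<|\Delta|<2|R|$.

If the swap reverses the sign of $R$, the new absolute value is $|\Delta|-|R|<|\Delta|/2$. That pair of keys can then never be swapped again, so there are at most $N^2$ reversals. Between reversals, the sum of the ranks of the kept values is strictly monotone, which allows at most $N^2$ swaps. ∎

## B Related Work

The selector, the closure and the forced-weight formulation come from Shi and Gu [1]. NP-hardness of the best kept set is proved there and in [2, 3], each time from a partition problem. Those proofs concern the optimum and give no lower bound on swapping. Their instances are scalar with uniform masses, so Proposition 2.6 applies to them. A closely related greedy switching rule is used to balance experimental designs [10].

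For uniform masses and $s=N/2$,
$$\sum_{i\in A,\;j\notin A}\|v_i-v_j\|^2=s\sum_j\|v_j-\mu\|^2+2s^2\,\mathrm{es}(A)^2.$$
Our results therefore also apply to swap local search for minimum bisection under squared Euclidean distances. Schäffer and Yannakakis [5] prove exponential length and PSPACE-hardness for swaps on general weighted graphs. Manthey, Morawietz, van Rhijn and Sommer [6] prove them for single-point moves in $2$-means and squared Euclidean max-cut, with the dimension part of the input. Roughgarden and Wang [11] prove PSPACE-hardness for Lloyd's method.

The closest low-dimensional bounds that we know use a growing number of clusters [12, 13], omit edges of the geometric graph [14], or follow a chosen order of three-job exchanges [4]. Our instances have two parts, use all pairwise distances, and cover the greedy order in the plane and every order in three dimensions.

A chain of gadgets in which each restarts the next twice is a standard source of exponential runs. Our levels follow that idea, as used by Vattani [12]. Recent bounds for every pivot rule work with sparse interactions between gadgets [15, 16]. In our setting every gadget acts on every other through one sum, which is why the levels must cancel while waiting and tolerate arbitrary states below them.

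## C Limitations

Long numbers are necessary for our uniform-mass results. If the values are integral with norm at most $V$, then $(Ns\cdot\mathrm{es})^2$ is an integer of size at most $4N^2s^2V^2$, which bounds the number of swaps. Our gap is also relative to the top-mass error, and that error is small compared with the spread of the values.

We analyze the selector as defined in §2 of [1], where every dropped key may enter. Its experiments restrict swaps to a small candidate set.

Hardness concerns the sets reachable from top-mass. We do not show that finding an arbitrary swap-stable set is hard. We leave open the greedy rule at $d=1$ with unequal masses, and whether every order of swaps can be exponentially long at $d=2$.
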